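\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\usepackage{mathptmx}
\DeclareMathOperator{\C}{\textit{C}\,}
\begin{document}
\title{The metrics that conditional complexity realizes\\ at every complex string are the ultrametrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\sloppy
Muchnik, Shen and Vyugin proved by a game argument that every sufficiently complex string $x_0$ is a vertex of an equilateral simplex: there are $x_1,\ldots,x_m$ with $\C(x_j|x_i)=n+O(1)$ for all $i\ne j$. We determine which metrics can replace the simplex. For an integer-valued metric $d$ on $\{0,\ldots,m\}$, the equalities $\C(x_j|x_i)=nd_{ij}+O(1)$ can be achieved for every $n$ and every sufficiently complex $x_0$ if and only if $d$ is an ultrametric. For any other $d$ and every large $n$ there are infinitely many $x_0$ for which even the error $n/10$ is impossible.

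The reason is an inequality that holds for all strings. Three strings at information distances at most $R$ satisfy the strong triangle inequality, up to $O(\log R)$ plus the sum of their \emph{reserves}. The reserve of a string is the largest net amount of information that can be lost by passing to a string at distance $O(R)$. Strings with logarithmic reserve occur within distance $2^{O(R)}$ of every string.
\end{abstract}

\bigskip
Most statements of algorithmic information theory hold up to the logarithm of the complexities involved. Such statements say nothing about a small neighborhood of a very complex string, since the error exceeds the radius of the neighborhood. Game arguments can reach this scale: Vyugin~\cite{vyugin} and then Muchnik, Shen and Vyugin~\cite{msv} used them to find equilateral configurations around every sufficiently complex string. We ask what else is guaranteed to be there. In Section~\ref{problem} we state the answer for metrics: the ultrametrics and nothing more. In Section~\ref{positive} we construct ultrametric configurations by extending the strategy from~\cite{msv}. In Section~\ref{reserve} we use a different game to prove the strong triangle inequality with reserves. In Section~\ref{peaks} we find strings with almost no reserve. Finally, in Section~\ref{negative} we put these results together and also show that information distance has different local geometry at different complex strings.

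\section{Prescribed distances}\label{problem}

We write $\C(y|x)$ for plain conditional complexity (see~\cite{suv}) and
$$E(x,y)=\max\{\C(x|y),\C(y|x)\}$$
for the information distance~\cite{bglvz}. Fix an integer-valued metric $d$ on $\{0,\ldots,m\}$, where $m\ge1$. We say that strings $x_0,\ldots,x_m$ \emph{realize $nd$ with error $e$} if $|\C(x_j|x_i)-nd_{ij}|\le e$ for all $i\ne j$. As in~\cite{msv}, the complexities in both directions are prescribed.

Many metrics can be realized at a typical string. Let $x_0$ be long enough and incompressible given its length. Select several $n$-bit blocks at its beginning and an independent random substitute for each block. Replacing all possible subsets of these blocks, we realize a Boolean cube (with the Hamming metric multiplied by $n$) with error $O(\log n)$. Embeddings in which all the strings may be chosen freely were studied by Hutter~\cite{hutter} and Hou~\cite{hou}.

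For an arbitrary complex $x_0$ one can do the same with its shortest program. The error then becomes $O(\log\C(x_0))$, and it is not bounded in terms of $n$. Vyugin~\cite{vyugin} removed this error for two points, and Theorem~5 of~\cite{msv} removes it for any number of equidistant points. The topological argument of Romashchenko and Shen~\cite{topology} also gives constant error for two points, but assumes that $\C(x_0)$ is polynomial in $n$. One might expect that a better strategy would remove the error for cubes as well. It does not, even for three points on a line.

Recall that $d$ is an \emph{ultrametric} if it satisfies the strong triangle inequality $d_{ik}\le\max\{d_{ij},d_{jk}\}$.

\begin{theorem}\label{main}
For an integer-valued metric $d$ on $\{0,\ldots,m\}$ the following are equivalent:

\textup{(a)}~$d$ is an ultrametric;

\textup{(b)}~there is a constant $b$ such that for every $n\ge1$ and every $x_0$ with $\C(x_0)\ge bn$ there are $x_1,\ldots,x_m$ satisfying
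$$nd_{ij}\le\C(x_j|x_i)\le nd_{ij}+b\qquad\text{for all $i\ne j$;}$$

\textup{(c)}~for infinitely many $n$, all strings $x_0$ except finitely many can be extended to a tuple that realizes $nd$ with error $n/10$.
\end{theorem}

Clearly (b) implies (c). We prove that (a) implies (b) in the next section. The rest of the paper leads to the main implication, from (c) to (a).

\section{Ultrametrics can be realized}\label{positive}

Let $d$ be an ultrametric; in this section the constants in $O$-notation depend on $d$. For $i\ne j$ put $M_{ij}=2^{nd_{ij}}$, and let $M$ be the largest of these numbers.

\subsection{Game}

We use the game from~\cite{msv}, with different bounds for different pairs. The board consists of disjoint copies $X_0,\ldots,X_m$ of the set of all strings. Alice and Bob alternate, and each move is finite. For all $i\ne j$:
\begin{itemize}
\item Bob may draw arrows from a vertex of $X_i$ to fewer than $M_{ij}$ vertices of $X_j$;
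\item Alice may join a vertex of $X_i$ by undirected edges with at most $m(m+1)M_{ij}$ vertices of $X_j$.
\end{itemize}
Alice may also mark at most $m^3(m+1)M^{m(m+1)+1}$ vertices of $X_0$. She wins if in the limit every unmarked $x_0\in X_0$ belongs to a tuple $(x_0,\ldots,x_m)\in X_0\times\ldots\times X_m$ in which every two vertices are joined by an edge and no two are joined by an arrow.

\begin{lemma}\label{teams}
Alice has a winning strategy, computable uniformly in $n$.
\end{lemma}

Let us first derive (b). Bob draws the arrow $x_i\to x_j$ when he finds that $\C(x_j|x_i)<nd_{ij}$. The play is computable given $n$, so marked strings have complexity $O(n)$. For any other $x_0$ take the tuple provided by the winning condition. The absence of arrows gives the lower bounds. For the upper bounds, describe $x_j$ by its ordinal number among the neighbors of $x_i$ in $X_j$, written with exactly $nd_{ij}+\lceil\log m(m+1)\rceil$ bits. The length of this description determines $n$, so only $O(1)$ further bits are needed.

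\subsection{Winning strategy}

The strategy in~\cite{msv} dissolves a tuple after each complaint and forms new tuples from vertices with the same experience. We keep this idea, but dissolve a tuple only partly: the closer two points are, the longer their vertices stay together.

\begin{proof}[Proof of Lemma~\ref{teams}]
Put $T_{ij}=M/M_{ij}$ and $A=m(m+1)M$. Alice maintains disjoint \emph{teams} $(x_0,\ldots,x_m)$ and joins teammates by edges. Every team has a \emph{record}, a family of non-negative integers $I_{ij}$ for $i\ne j$. Their sum is the \emph{age} of the team. Initially the $m+1$ copies of each string form a team with zero record. (The edges of these teams are drawn gradually.)

As long as some team contains an arrow, say $x_i\to x_j$, Alice does the following.
\begin{enumerate}
\item She increases $I_{ij}$ by one. Let $t$ be the new age.
\item She breaks the team into \emph{pieces}, which inherit the new record. Two positions $p\ne q$ remain in one piece exactly when $T_{pq}$ does not divide $t$. All the $T_{pq}$ are powers of two, so this condition says that $d_{pq}$ is below some threshold. Since $d$ is an ultrametric, we indeed get a partition, and it depends only on the record. The set of positions of a piece is called its \emph{shape}.
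\item She sends all the pieces except the one containing $x_0$ to a waiting room.
\item She tries to complete the piece of $x_0$ to a team using waiting pieces with the same record, so that vertices from different pieces have never been teammates. If this is impossible, she marks $x_0$ and discards its piece.
\end{enumerate}

A vertex $x_i$ changes its teammate in $X_j$ exactly when the age reaches a multiple of $T_{ij}$, and former teammates never meet again. So one arrow $x_i\to x_j$ can cause at most $T_{ij}$ breakups. Teams are assembled from pieces with equal records. Therefore the entry $I_{ij}$ in the record of $x_i$ counts the breakups caused by arrows from this very vertex to $X_j$, and $I_{ij}<M_{ij}T_{ij}=M$. Hence all ages are less than $A$, and $x_i$ has at most $A/T_{ij}=m(m+1)M_{ij}$ teammates in $X_j$, as required.

Each breakup increases the age of an endpoint of some arrow, so every move of Alice is finite. Moreover, each unmarked $x_0$ has a last team, and this team never contains an arrow.

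It remains to count the marks. Fix a record. A breakup with this record adds one waiting piece of each shape that does not contain $0$, and a successful completion removes one of each. So between breakups the number of waiting pieces of each such shape equals the number of marks made with this record.

Suppose that this number has reached $m^2A$. After the next breakup there are $m^2A+1$ waiting pieces of each shape, and Alice can choose the pieces one by one. Indeed, at most $m$ vertices have already been chosen, and each has had at most $mA$ teammates, so at most $m^2A$ pieces are excluded. Thus each record produces at most $m^2A$ marks, and there are at most $M^{m(m+1)}$ records.
\end{proof}

\section{Reserve and the strong triangle inequality}\label{reserve}

From now on $R\ge2$ is an integer that bounds the distances. No error term below depends on the lengths or the unconditional complexities of the strings. We use the Kolmogorov--Levin theorem in its conditional form (see~\cite{suv}): if $\C(y,z|x)=O(R)$, then
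$$\C(y,z|x)=\C(y|x)+\C(z|x,y)+O(\log R).$$
Put
$$\Delta(x,y)=\C(x|y)-\C(y|x).$$
This is the net loss of information when $x$ is replaced by $y$. Subtracting two instances of the theorem, we get
\begin{equation}\label{difference}
\Delta(x,y)=\C(x,z|y)-\C(y,z|x)+O(\log R)
\end{equation}
whenever both complexities on the right are $O(R)$. Applying this to all three pairs, we see that
\begin{equation}\label{additive}
\Delta(x,z)=\Delta(x,y)+\Delta(y,z)+O(\log R)
\end{equation}
for any strings $x,y,z$ at distances $O(R)$ from each other.

Define the \emph{reserve of $x$ at radius $R$} as
$$\rho_R(x)=\max\{\Delta(x,w)\mid w=x\text{ or }E(x,w)\le R\}.$$
It lies between $0$ and $R$. A long string that is incompressible given its length has reserve close to $R$, since we may delete about $R$ of its bits. The next theorem shows that the strong triangle inequality can be violated only at the expense of reserves.

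\begin{theorem}\label{strong}
There is a constant $c\ge1$ with the following properties. If $E(y,z_i)\le R$ for $i=1,\ldots,m$, then
\begin{equation}\label{joint}
\C(z_1,\ldots,z_m|y)\le\max_i\C(z_i|y)+\sum_i\rho_{cR}(z_i)+O(m\log R).
\end{equation}
If $E(x,y)\le R$ and $E(y,z)\le R$, then
\begin{equation}\label{triangle}
E(x,z)\le\max\{E(x,y),E(y,z)\}+\rho_{cR}(x)+\rho_{cR}(y)+\rho_{cR}(z)+O(\log R).
\end{equation}
\end{theorem}

Say that $z'$ is a \emph{twin} of $z$ with respect to $y$ if $\C(z'|y)=\C(z|y)$ and $\C(y|z')=\C(y|z)$. In particular, $z$ is its own twin. The main step is to show that many twins force a large reserve.

\begin{lemma}\label{twins}
There is a constant $c\ge1$ such that the following holds. If $E(y,z)\le R$ and $z$ has at least $2^k$ twins with respect to $y$, then
$$\rho_{cR}(z)\ge\min\{k,\C(z)\}-O(\log R).$$
\end{lemma}

A related result of Romashchenko~\cite{clusters} extracts a common core from a set of strings whose size is nearly maximal for its diameter. Here the set may be much smaller, and the string that witnesses the reserve need not be simple given $z$.

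\begin{proof}[Proof of Theorem~\ref{strong} from Lemma~\ref{twins}]
Let $s=\max_i\C(z_i|y)$. Consider all triples $(z',p,q)$ such that $\C(z'|y)\le p\le s$ and $\C(y|z')\le q\le R$. They can be enumerated given $y,s,R$, and there are fewer than $(R+1)^22^{s+1}$ of them. Their number takes $s+O(\log R)$ bits and allows us to find them all.

We pay for this number only once. After that, $O(\log R)$ bits suffice to list the twins of $z_i$. Let $k_i$ be the integer part of the logarithm of their number. We can describe $z_i$ either by its position in this list or by its shortest program. This takes $\min\{k_i,\C(z_i)\}+O(\log R)$ bits, and the lemma gives~\eqref{joint}.

By~\eqref{difference},
$$\C(z|x)\le\C(y,z|x)+O(1)=\C(x,z|y)+\Delta(y,x)+O(\log R).$$
Apply~\eqref{joint} to the first term and note that $\Delta(y,x)\le\rho_{cR}(y)$. The same argument bounds $\C(x|z)$, and we get~\eqref{triangle}.
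\end{proof}

\subsection{Game}

To prove Lemma~\ref{twins}, consider a game with parameters $a$ and $k$. Bob founds and dissolves \emph{clubs}. A club is a set of $2^k$ strings. The clubs that exist at the same time are disjoint, and each string joins at most $2^a$ clubs during the game. Bob may also declare that a string $w$ \emph{knows} a string $z$. These declarations are permanent, and each $w$ may know fewer than $2^{a+k}$ strings.

Alice may appoint a string as the \emph{agent} of a club, and may replace the agent later. We say that the agent \emph{serves} the members of the club. She may also mark strings. Over the whole game,
\begin{itemize}
\item each string is served by at most $2^{a+1}$ agents;
\item each agent serves at most $2^{2a+2k+1}$ strings;
\item at most $2^{4a+3k+2}$ strings are marked.
\end{itemize}
All moves are finite. Alice wins if every club that is never dissolved either consists of marked strings or has a last agent that never gets to know all its members.

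The first restriction is the delicate one. A single agent may know $2^{a+k}-1$ strings, while a string may try only $2^{a+1}$ agents in all its clubs together.

\begin{lemma}\label{clubs}
Alice has a winning strategy, computable uniformly in $a$ and $k$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{twins} from Lemma~\ref{clubs}]
There are fewer than $2^{R+1}$ twins, so $k\le R$. Let $a=3R+3$. Bob declares that $w$ knows $v$ when he finds that $\C(v|w)<a+k$.

He also approximates conditional complexities from above, treating the bounds greater than $R$ as infinite. At each stage only finitely many bounds are finite. A set of $2^k$ strings is \emph{eligible with center $u$} if the current bounds for $\C(v|u)$ and $\C(u|v)$ are finite and form the same pair for all its members $v$. At each stage Bob first dissolves every club for which one of these bounds has changed. Then, as long as there is an eligible set disjoint from the existing clubs, he makes it a club and fixes its center.

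These moves are legal. For a given string there are fewer than $2^{R+1}$ possible centers. For each center there are fewer than $2^{R+1}$ possible members, and their two finite bounds decrease at most $2R$ times in total. So the string joins at most $1+2R\cdot2^{2R+2}\le2^a$ clubs. Let Alice use her winning strategy. The play is computable given $R$ and $k$.

Take $2^k$ twins of $z$. From some stage on they form an eligible set with center $y$, and none of them joins or leaves a club. Bob founds clubs as long as possible, so one of these twins, $z'$, belongs to a club $G$ that is never dissolved. Let $u$ be its center. The bounds for $G$ never change, so they are exact, and the members of $G$ are twins of $z'$ with respect to $u$. Hence every $v\in G$ is at distance $O(R)$ from $z$, and by~\eqref{additive}
$$\Delta(z,v)=\bigl[\Delta(z,y)+\Delta(y,z')\bigr]+\bigl[\Delta(z',u)+\Delta(u,v)\bigr]+O(\log R)=O(\log R).$$

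If the members of $G$ are marked, they have complexity $O(R)$, and so does $z$. Then the empty string $w$ satisfies $E(z,w)=O(R)$ and $\Delta(z,w)=\C(z)-O(1)$.

Otherwise the last agent $w$ of $G$ never knows some $v\in G$, so $\C(v|w)\ge a+k$. The first two restrictions for Alice give $\C(w|v)\le a+O(\log R)$ and $\C(v|w)=O(R)$. Therefore $E(z,w)=O(R)$ and
$$\Delta(z,w)=\Delta(z,v)+\Delta(v,w)+O(\log R)\ge k-O(\log R).$$
In both cases $w$ witnesses the required reserve, if $c$ is large enough.
\end{proof}

\subsection{Winning strategy}

\begin{proof}[Proof of Lemma~\ref{clubs}]
A club \emph{complains} about its agent when this agent knows all its members. Alice wants to give strings that have complained often an agent about whom many others have complained. For that purpose every string has a \emph{rank}, initially zero. A string of rank $t>0$ also has a \emph{reference}: an agent that knows this string and has received at least $t$ complaints. Finally, Alice keeps boxes numbered $1,2,\ldots$, initially empty.

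A club makes a \emph{request} when it is founded and after each of its complaints. Let $t$ be the maximal rank of its members.
\begin{itemize}
\item If $t=0$, Alice appoints a string that has never been an agent.
\item If $t>0$, she writes the reference of some member of rank $t$ on a new card and puts it into box $t$. Then she looks in this box for a card naming an agent that has never served any member of the club. She removes this card and appoints this agent. If there is no such card, the request \emph{fails}: she marks all the members and leaves the club without an agent.
\end{itemize}
If the club later complains about the appointed agent $w$, all its members get rank $t+1$ and reference $w$. This is correct, because $w$ had received at least $t$ complaints before the appointment. Existing clubs are disjoint, so the ranks of the members have not changed since the request. Thus a complaint increases the rank of every member.

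No agent serves the same string twice. So different complaints about $w$ come from disjoint sets of $2^k$ strings known by $w$, and there are fewer than $2^a$ such complaints. Hence all ranks are less than $2^a$. Each string takes part in fewer than $2^a$ complaints and at most $2^a$ foundings, that is, in fewer than $2^{a+1}$ requests. This gives the first restriction. It also shows that each move of Alice is finite and that the winning condition holds.

A card naming $w$ is written only during a request that involves a string known by $w$. So fewer than $2^{a+k}\cdot2^{a+1}$ such cards are ever written. Every appointment of $w$ except the first uses a card, and each appointment concerns $2^k$ strings. This gives the second restriction.

After a request, the number of cards in a box equals the number of requests that have failed at this box. When a request fails, each card in the box names a former agent of some member of the club. There are fewer than $2^k\cdot2^{a+1}$ such agents, so the box contains fewer than $2^{3a+2k+2}$ cards. Fewer than $2^a$ boxes are used, and each failure marks $2^k$ strings. This gives the third restriction.
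\end{proof}

This finishes the proof of Theorem~\ref{strong}.

\begin{remark}
Conversely, a large reserve always produces a triangle that is far from ultrametric. Let $E(x,w)\le R$ and $\Delta(x,w)\ge2k$. Take $k$-bit strings $p,p',q,q'$ that are jointly incompressible given $w$. Up to $O(\log R)$, the triples $(w,p,q)$, $(w,p',q)$, $(w,p',q')$ are at distances $k,k,2k$. Each of them, call it $y$, satisfies $E(x,y)=O(R)$ and $\Delta(y,x)\le O(\log R)$.
\end{remark}

\section{Strings with almost no reserve}\label{peaks}

It may seem that every complex string has a large reserve, since one can shorten its shortest program. But to find this program one needs $\C(x)$, which may be hard to compute from $x$, as G\'acs showed~\cite{gacs}. Vereshchagin and Vyugin~\cite{vv} gave another example where the logarithm of complexity cannot be replaced by the logarithm of distance. Pairs with unequal conditional complexities were discussed already in~\cite{vyugin}, and we do not claim that the mere existence of strings that cannot be shortened is new. We need it in the following quantitative form. The promotions in the proof resemble those in the game proof of G\'acs's theorem by Bauwens and Shen~\cite{bs}.

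\begin{theorem}\label{exist}
For every $R\ge2$ and every string $u$ there is a string $x$ such that
$$E(u,x)=O(R2^R)\qquad\text{and}\qquad\rho_R(x)=O(\log R).$$
\end{theorem}

\begin{proof}
We may assume that $R$ is large. Bob enumerates the edges of the graph in which two different strings are adjacent if their distance is at most $R$. All degrees are less than $2^{R+1}$.

Alice assigns \emph{levels} to the vertices, initially zero. She may promote a vertex from level $t$ to level $t+1$ if, in the current graph,
\begin{itemize}
\item its degree exceeds $t$, and
\item no vertex within two edges of it has level greater than $t$.
\end{itemize}
After each new edge she makes promotions, one at a time, as long as possible. The process is computable given $R$.

For every vertex $y$ and every $t\ge1$, at most one vertex is adjacent to $y$ at the moment of its promotion to level $t$. Indeed, the first such vertex would block the second one. Denote this vertex by $L(y,t)$. The partial function $L$ is computable given $R$.

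Call $x$ a \emph{peak} if no vertex within two edges of $x$ in the final graph has a greater final level. Start from $u$ and, while the current vertex is not a peak, move to a vertex of greater final level within two edges. We reach a peak $x$ after fewer than $2^{R+2}$ edges. Each edge can be described by $R+1$ bits in either direction, so $E(u,x)=O(R2^R)$.

Let $\tau$ be the final degree of $x$. Its final level is also $\tau$: a level cannot exceed the degree, and at a smaller final level nothing would block one more promotion. Therefore all the edges at $x$ were present at its last promotion, and $x=L(y,\tau)$ for every neighbor $y$. This gives
$$\C(x,\tau|y)\le R+O(\log R).$$

On the other hand, the usual argument about the number of halting programs shows that $\tau$ is hard to find given $x$. Knowing $x$, $\tau$ and $R$, we can list all the neighbors of $x$. Then we find the first $v$ such that the code $[x,v]$ of the pair is neither $x$ nor a neighbor. Since $\C(x|[x,v])=O(1)$ is at most $R$, we must have $\C([x,v]|x)>R$. Hence
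$$\C(y,\tau|x)\ge\C(\tau|x)-O(1)\ge R-O(\log R).$$
By~\eqref{difference}, $\Delta(x,y)\le O(\log R)$ for every neighbor $y$, as required.
\end{proof}

\begin{remark}
The exponential bound is necessary. Suppose that $\C(x)\ge R$, and let $w$ be the first shortest program found for $x$, without its last $R-O(1)$ bits. Then $R-O(\log R)\le\C(x|w)\le R$ and $\C(w|x)\le\log\C(x)+O(\log R)$. So $\rho_R(x)=O(\log R)$ implies $\C(x)\ge2^{R-O(\log R)}$. Theorem~\ref{exist}, applied to a suitable $u$, gives such strings of complexity at most $2^{R+O(\log R)}$.
\end{remark}

\section{Other metrics cannot be realized}\label{negative}

Let $c$ be the constant from Theorem~\ref{strong}. Choose an integer constant $c'$ such that $E(x,y)\le R$ and $E(y,w)\le cR$ imply $E(x,w)\le c'R$. Call the strings provided by Theorem~\ref{exist} for the radius $c'R$ \emph{irreducible at scale $R$}. There are infinitely many of them, since balls are finite. By~\eqref{additive}, if $x$ is irreducible at scale $R$ and $E(x,y)\le R$, then
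\begin{equation}\label{inherit}
\rho_{cR}(y)\le\Delta(y,x)+O(\log R).
\end{equation}

\begin{proof}[End of the proof of Theorem~\ref{main}]
Let $R=n(1+\max d_{ij})$, and let $x_0$ be irreducible at scale $R$. Suppose that $x_0,\ldots,x_m$ realize $nd$ with error $n/10$. Then $\Delta(x_i,x_0)\le n/5$, so by~\eqref{inherit} every $x_i$ satisfies $\rho_{cR}(x_i)\le n/5+O(\log n)$. For distinct $i,j,k$, inequality~\eqref{triangle} now gives
$$nd_{ik}-\frac{n}{10}\le n\max\{d_{ij},d_{jk}\}+\frac{n}{10}+\frac{3n}{5}+O(\log n).$$
Since $d$ is integer-valued, for large $n$ this implies $d_{ik}\le\max\{d_{ij},d_{jk}\}$. So if $d$ is not an ultrametric, then for every large $n$ none of the infinitely many irreducible strings can serve as $x_0$, and (c) is false.
\end{proof}

The proof shows that the exceptional strings occur within distance $2^{O(n)}$ of every string. For a Boolean cube of dimension at least two the dependence on $\C(x_0)$ is therefore not monotone. The construction from Section~\ref{problem} works for all strings whose complexity lies between a constant times $n$ and $2^{\varepsilon n}$, for a small constant $\varepsilon>0$. Exceptions appear at exponential complexity and never stop appearing.

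\begin{remark}
At an irreducible string the joint complexities are forced as well. If $nd$ is realized there with error $O(\log n)$, then~\eqref{joint} and~\eqref{inherit} give
$$\C\bigl((x_j)_{j\in J}\,|\,x_i\bigr)=n\max_{j\in J}d_{ij}+O(\log n)$$
for every $i$ and every non-empty $J$. Thus the simplex of~\textup{\cite{msv}} cannot in general be made of strings that are independent given $x_0$: any two vertices determine the others up to $O(\log n)$ bits. Likewise, if $y$ and $y'$ both satisfy the conclusion of Vyugin's theorem for such an $x_0$ and the same $n$, then $\C(y'|x_0,y)=O(\log n)$.
\end{remark}

So far we have prescribed both conditional complexities. The difference between strings can also be seen from the distance $E$ alone. By the block construction, a long string that is incompressible given its length is the center of a tripod: there are three strings at distance $n$ from it and $2n$ from each other, up to $O(\log n)$.

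\begin{theorem}
For every sufficiently large $n$ there are infinitely many $x$ for which no strings $y_1,y_2,y_3$ satisfy $E(x,y_i)\le1.1n$ and $E(y_i,y_j)\ge1.9n$ for all $i\ne j$.
\end{theorem}

\begin{proof}
Let $x$ be irreducible at scale $R=2n$, and suppose that such strings exist. Every pair can be ordered so that $\C(y_j|y_i)\ge1.9n$. Since
$$\C(y_j|y_i)\le\C(x|y_i)+\C(y_j|x)+O(\log n),$$
we get $\C(x|y_i)\ge0.8n-O(\log n)$. Then~\eqref{inherit} gives $\rho_{cR}(y_i)\le0.3n+O(\log n)$. Every pair contains a string with this bound, so at least two of the three strings have it. Applying~\eqref{triangle} to these two, with $x$ in the middle, we get $1.9n\le1.1n+0.6n+O(\log n)$, which is false for large $n$.
\end{proof}

Theorem~\ref{main} concerns symmetric matrices. If the new strings are allowed to carry more information than $x_0$, more configurations become possible; for instance, one may append random blocks to $x_0$. Inequalities~\eqref{joint}, \eqref{triangle} and~\eqref{inherit} give necessary conditions in this case too, but we do not have a complete description of the asymmetric matrices that can be realized at every complex string.

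\begin{thebibliography}{99}

\bibitem{bs}
Bruno Bauwens, Alexander Shen, Complexity of complexity and strings with maximal plain and prefix Kolmogorov complexity, \emph{Journal of Symbolic Logic}, \textbf{79}(2) (2014).

\bibitem{bglvz}
Charles H.~Bennett, P\'eter G\'acs, Ming Li, Paul M.B.~Vit\'anyi, Wojciech H.~Zurek, Information distance, \emph{IEEE Transactions on Information Theory}, \textbf{44}(4), 1407--1423 (1998).

\bibitem{gacs}
P\'eter G\'acs, On the symmetry of algorithmic information, \emph{Soviet Math. Dokl.}, \textbf{15}, 1477--1480 (1974).

\bibitem{hou}
Fengqi Hou, \emph{Complete bipartite embeddings, lattice non-embeddability, and non-Euclidean powers of information distance}, preprint, arXiv:2609.38919 (2026).

\bibitem{hutter}
Marcus Hutter, \emph{Properties of algorithmic information distance}, preprint, arXiv:2507.21988 (2025).

\bibitem{msv}
Andrej Muchnik, Alexander Shen, Mikhail Vyugin, \emph{Game arguments in computability theory and algorithmic information theory}, preprint, arXiv:1204.0198 (2012).

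\bibitem{clusters}
Andrei Romashchenko, Clustering with respect to the information distance, \emph{Theoretical Computer Science}, \textbf{929} (2022).

\bibitem{topology}
Andrei Romashchenko, Alexander Shen, \emph{Topological arguments for Kolmogorov complexity}, preprint, arXiv:1206.4927 (2012).

\bibitem{suv}
Alexander Shen, Vladimir A.~Uspensky, Nikolay Vereshchagin, \emph{Kolmogorov Complexity and Algorithmic Randomness}, American Mathematical Society, 2017.

\bibitem{vv}
Nikolai K.~Vereshchagin, Michael V.~Vyugin, Independent minimum length programs to translate between given strings, \emph{Theoretical Computer Science}, \textbf{271}(1--2), 131--143 (2002).

\bibitem{vyugin}
Mikhail Vyugin, Information distance and conditional complexities, \emph{Theoretical Computer Science}, \textbf{271}(1--2), 145--150 (2002).

\end{thebibliography}
\end{document}
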